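# How Much Label Information Does Out-of-Distribution Detection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled out-of-distribution (OOD) detectors rely on features learned for a surrogate task, and these features may say little about the labels. The Label Blindness Theorem of Yang, Yu and Desell treats the extreme case of an exactly optimal encoder and a deterministic surrogate that is exactly independent of the labels. We remove these three assumptions and determine how well any detector can then perform on their Adjacent OOD benchmark. I) We show that optimality on the training classes cannot by itself force failure, because it leaves the encoder free on unseen classes. II) We bound the advantage of every detector by the label information in the features and the response of the encoder to replacing one training class. III) We prove that the bound is optimal up to universal constants, and we find its exact leading constant. In particular, with $K$ classes, a stable learner that keeps a fraction $\lambda$ of the label entropy $\log K$ has AUROC at most $1-(1-\lambda)^2/2+o(1)$, and this value is attained. Label blindness therefore extends from zero information to any amount that is $o(\log K)$.

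## 1 Introduction

A classifier in a safety-critical system must be able to reject inputs from classes it has never seen. Since annotation is expensive, many detectors are built on representations trained without labels (e.g., Sehwag et al., 2021). Their reliability depends on what the surrogate task happens to preserve.

Yang, Yu and Desell (2025) identified a failure of this approach, which they named label blindness. Suppose that the input has two independent parts, the first of which determines the surrogate target. Their Theorem 3.1 states that a sufficient representation minimizing the information bottleneck loss is independent of the second part. Their Corollary 3.3 applies this after the in-distribution (ID) classes have been selected. To test the prediction, they hold out a random subset of the classes of one dataset, which they call the Adjacent OOD benchmark.

In practice, surrogate tasks are correlated with labels and training stops short of the optimum. Yang et al. discuss approximate independence through Fano's inequality, but they do not derive a bound on detection from it. We ask: *how much label information can a representation contain while OOD detection is still guaranteed to fail?* Our contributions are the following.

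- **An obstruction on unseen classes.** Under all the hypotheses of strict label blindness, an optimal encoder can be a perfect OOD detector (Proposition 3.2). Any guarantee of failure must account for how the encoder depends on its training classes.

- **The Sharp Label Blindness Theorem.** For every surrogate task, learner and detector, the expected gap between true and false positive rates is at most
$$4\eta+\frac{8\iota}{\log\big(1+\min\{(\iota^2/\gamma)^{1/3},\,(N\iota)^{1/2}\}\big)}$$
(Theorem 3.4). Here $\iota$ is the label information in the surrogate task plus the optimization error, and $N$ is proportional to the number of classes. The numbers $\eta$ and $\gamma$ measure how much replacing one training class changes the features of that class and of the other classes.

- **Matching constructions.** The bound is optimal up to a universal factor, and a second form of it has the optimal leading constant (Theorem 3.5). This gives the exact limiting AUROC for stable learners (Corollary 4.1).

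## 2 Preliminaries

Logarithms are natural, and all random variables take values in standard Borel spaces. We write TV for total variation distance and KL for relative entropy.

### 2.1 Adjacent Out-of-Distribution Detection

An input $\mathbf x$ has a label $\ell=f(\mathbf x)\in[K]=\{1,\dots,K\}$. Classes are equally likely unless we say otherwise. The benchmark draws a uniformly random set $A\subset[K]$ of $n$ ID classes, and the other $m=K-n$ classes are OOD. We assume $n,m\ge2$ and put
$$N=\Big(\frac1n+\frac1m\Big)^{-1}\ge1 .$$
For the 75/25 split of Yang et al., $N=3K/16$.

A *learner* maps $A$ and an independent seed $\omega$ to an encoder $p(\mathbf z\mid\mathbf x)$. The encoder may be stochastic and is defined on all inputs. The seed contains all training randomness, including a sample from each class, so training on finite data is covered. A subscript $A$, as in $I_A$, means that the encoder is held fixed and a fresh input is drawn conditionally on $\ell\in A$.

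Let $Q_i^A$ be the law of $\mathbf z$ on class $i$ under the encoder trained on $A$, with $\omega$ suppressed. The ID and OOD feature distributions are
$$P^A=\frac1n\sum_{i\in A}Q_i^A,\qquad R^A=\frac1m\sum_{i\notin A}Q_i^A .$$

**Definition 2.1** (Detection Advantage). $\mathrm{Adv}=\mathbb E_{A,\omega}\,\mathrm{TV}(P^A,R^A)$.

This is the largest expected value of TPR − FPR over all detectors that see the test input through $\mathbf z$, with ID as the positive class. The detector may know $A$, $\omega$ and the true distributions. Nearest neighbor and Mahalanobis scores are special cases.

### 2.2 Surrogate Tasks and Compression

The surrogate target $\mathbf y$ is drawn from a fixed kernel $p(\cdot\mid\mathbf x)$ and may be noisy. Every representation is conditionally independent of $\mathbf y$ given $\mathbf x$. We call the random measure $\mathbf s=p(\cdot\mid\mathbf x)$ the *surrogate statistic*. For a deterministic task it is equivalent to $\mathbf y$. The bottleneck loss is
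$$\mathcal L=I(\mathbf x;\mathbf z)-\beta I(\mathbf z;\mathbf y).$$

**Definition 2.2** (Compression Gap). The gap of $\mathbf z$ on the ID distribution is
$$G_A=I_A(\mathbf x;\mathbf z)-\inf_{\mathbf z'}I_A(\mathbf x;\mathbf z'),$$
where $\mathbf z'$ ranges over the representations for which $(\mathbf z',\mathbf y)$ has the same ID law as $(\mathbf z,\mathbf y)$. We set $G_A=\infty$ if $I_A(\mathbf x;\mathbf z)=\infty$.

Each such $\mathbf z'$ has the same predictive term as $\mathbf z$, and it is sufficient for $\mathbf y$ whenever $\mathbf z$ is. Hence, for every $\beta$, an encoder whose ID loss is within $\varepsilon$ of the minimum has $G_A\le\varepsilon$. This holds whether the minimum is taken over all representations or only over sufficient ones.

## 3 Guaranteed OOD Detection Failure Beyond Independence

We first bound the label information on the ID classes and show why such a bound is not enough. We then state the main theorem and its converse. Appendix B contains the full proofs.

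### 3.1 Label Blindness on the ID Classes

**Lemma 3.1** (Label Information in Filtered Distributions). *Let $\mathbf v$ be a function of $\mathbf x$ that determines $\ell$. For arbitrary class probabilities and every $A\subseteq[K]$ of positive probability,*
$$I_A(\mathbf v;\mathbf z)\le\frac{I(\mathbf v;\mathbf s)}{\Pr(\ell\in A)}+G_A .$$
*In the benchmark, if $I(\ell;\mathbf s)\le\delta$ and $\mathbb E\,G_A\le\varepsilon$, then $\mathbb E\,I_A(\ell;\mathbf z)\le\delta+\varepsilon$.*

The proof is in Appendix B.1.

In the setting of Yang et al., take $\mathbf v$ to be the part of the input that is independent of the surrogate. Both terms on the right vanish. This gives their Theorem 3.1, and it gives their Corollary 3.3 on the filtered distribution. Detection, however, also involves inputs outside that distribution.

**Proposition 3.2** (An Optimal Encoder That Detects Perfectly). *There is a deterministic surrogate task, independent of the label, and a learner whose output is always a minimal sufficient representation on the ID distribution, such that $\mathrm{Adv}=1$.*

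*Proof.* Let $\mathbf x=(\mathbf x_1,\ell)$, where $\mathbf x_1$ is a fair bit independent of $\ell$, and let $\mathbf y=\mathbf x_1$. The set $A$ can be read from the support of the unlabeled ID inputs. Put $\mathbf z=\mathbf x_1$ if $\ell\in A$ and $\mathbf z=\bot$ otherwise. On ID data $\mathbf z=\mathbf y$, which is sufficient and has the least possible $I_A(\mathbf x;\mathbf z)$ among sufficient representations. The laws $P^A$ and $R^A$ have disjoint supports. ∎

In this example $I(\ell;\mathbf z)>0$ on the full population. Corollary 3.3 of Yang et al. is therefore valid on the filtered distribution, but it fails on the population unless a further hypothesis is added.

### 3.2 Sharp Label Blindness Theorem

The encoder in Proposition 3.2 changes completely on a class when that class leaves the training set. We measure this behavior with a *random swap*. Given $A$, draw $a\in A$ and $b\notin A$ uniformly, and set $A'=A\setminus\{a\}\cup\{b\}$. Then draw $c$ uniformly from $A\cap A'$ and $d$ uniformly from $[K]\setminus(A\cup A')$. The encoders for $A$ and $A'$ use the same seed.

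**Definition 3.3** (Sensitivity and Drift). A learner has *sensitivity* $\eta$ and *drift* $\gamma$ if
$$\mathbb E\,\mathrm{TV}(Q_a^A,Q_a^{A'})\le\eta,\qquad \mathbb E\,\mathrm{TV}(Q_c^A,Q_c^{A'})\le\gamma,\qquad \mathbb E\,\mathrm{TV}(Q_d^A,Q_d^{A'})\le\gamma .$$

Sensitivity concerns the swapped class, and drift concerns the others. Every learner has such parameters, and one can always take $\gamma\le2\eta$ (Appendix B.3). An encoder that does not depend on $A$ has $\eta=\gamma=0$.

For $\iota\ge0$ define
$$F=\frac{\iota}{\log\big(1+\min\{(\iota^2/\gamma)^{1/3},\,(N\iota)^{1/2}\}\big)},\qquad \Lambda=\log\frac1{\gamma+1/N}.$$
We set $F=0$ if $\iota=0$, and we omit the first entry of the minimum if $\gamma=0$.

**Theorem 3.4** (Sharp Label Blindness). *Consider any data distribution and surrogate task with $I(\ell;\mathbf s)\le\delta$. Consider any learner with $\mathbb E\,G_A\le\varepsilon$, sensitivity $\eta$ and drift $\gamma$. Let $\iota=\delta+\varepsilon$, or more generally let $\iota$ be any finite upper bound on $\mathbb E\,I_A(\ell;\mathbf z)$. Then*
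$$\text{(a)}\qquad \mathrm{Adv}\le4\eta+8F,$$
*and, if $\Lambda\ge3$,*
$$\text{(b)}\qquad \mathrm{Adv}\le\eta+\frac{\iota}{\Lambda}+\frac{12\log\Lambda}{\Lambda}.$$

The proof is in Appendices B.2 and B.3.

The case $\delta=\varepsilon=\eta=0$ gives $\mathrm{Adv}=0$, which is strict label blindness on unseen classes. The idea behind the general case is as follows. When the sensitivity is small, a successful detector must accept the features of class $a$ before the swap and reject nearly the same features after it. When the drift is small, a nearly optimal detector changes its decision only on a set of small ID probability. Class $a$ must then put substantial mass on a rare set, and that costs information.

Both forms of the bound are optimal, however $\iota$ is divided between $\delta$ and $\varepsilon$.

**Theorem 3.5** (Optimality). *Let $n,m\ge2$, $\delta,\varepsilon\ge0$ and $0\le\gamma\le\eta\le1$, and put $\iota=\delta+\varepsilon$. Let $\mathrm{Adv}^*$ be the supremum of $\mathrm{Adv}$ over all distributions, surrogate tasks and learners with these parameters. Then*
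$$\text{(a)}\qquad \tfrac19\min\{1,\eta+F\}\le\mathrm{Adv}^*\le8\min\{1,\eta+F\},$$
*and, if $\Lambda\ge3$,*
$$\text{(b)}\qquad \Big|\mathrm{Adv}^*-\min\Big\{1,\eta+\frac\iota\Lambda\Big\}\Big|\le\frac{12\log\Lambda}{\Lambda}.$$
*The lower bounds hold with finite alphabets, deterministic surrogate tasks and encoders that are sufficient on the ID distribution. If $\varepsilon=0$, these encoders are also deterministic and minimal.*

The proof is in Appendix B.4.

### 3.3 Distinctions from the State-of-the-Art

The closest information bound is due to Achille and Soatto (2018, Section 3). If $\mathbf z$ is sufficient for $\mathbf y$, and $\mathbf v$ is independent of $\mathbf y$ and affects $\mathbf z$ only through $\mathbf x$, they show that
$$I(\mathbf v;\mathbf z)\le I(\mathbf x;\mathbf z)-I(\mathbf x;\mathbf y).$$
This already implies strict label blindness on the training distribution. The reduction of the bottleneck to a sufficient statistic is also known (Harremoës and Tishby, 2007; see also Tavakoli and Bose, 2026). Lemma 3.1 combines these two ideas, and we regard it as preparatory. By Proposition 3.2, no result of this kind can bound detection on its own.

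Later work studies the analogous loss of domain features in supervised training (Yang et al., 2025b). Yang et al. (2026) give quantitative bounds for particular distance and logit scores. Those bounds assume that ID and OOD features are already close in the dominant subspace, and they are not claimed to be tight. Theorem 3.4 derives the closeness of the two feature distributions, applies to every score, and has a converse.

For an encoder that does not depend on $A$, Pinsker's inequality gives $\mathrm{Adv}\le\sqrt{2I(\ell;\mathbf z)}$, which says nothing beyond half a nat. In that special case, the appearance of the larger scale $\log K$ is an instance of soft covering (Wyner, 1975; Cuff, 2015) and leftover hashing (Impagliazzo et al., 1989). Those results fix the channel before the random subset is drawn. Our contribution is the sharp answer when the channel is *trained on the subset* and its information is controlled *only on the subset*. To our knowledge, neither the scale $\log(1/\gamma)$ nor the cube-root term has been identified for this problem.

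### 3.4 Theoretical Implications

Failure does not require the surrogate to be even nearly independent of the label. A deterministic surrogate with $M$ values has $I(\ell;\mathbf s)\le\log M$, even if it is a function of the label. Detection then tends to chance whenever $\eta\to0$, $\Lambda\to\infty$ and $\log M+\varepsilon=o(\Lambda)$.

Drift limits the effect of adding classes. The information needed for a constant advantage beyond $\eta$ is of order $\log\min\{N,1/\gamma\}$. At the other extreme, when $\iota\le\max\{\sqrt\gamma,1/N\}$, the optimal advantage is of order $\eta+(\iota\gamma)^{1/3}+(\iota/N)^{1/2}$.

For noisy tasks, $I(\ell;\mathbf s)$ cannot be replaced by $I(\ell;\mathbf y)$. Take the inputs of Proposition 3.2, and let $\mathbf y$ be $\mathbf x_1$ flipped with probability $\ell/(3K)$. Then $\mathbf y$ is independent of $\ell$, but $\mathbf s$ determines $\mathbf x$. The encoder $\mathbf z=\mathbf x$ is minimal sufficient, has $\eta=\gamma=0$, and permits perfect detection.

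## 4 Benchmarking for Approximate Label Blindness

### 4.1 Limits on AUROC and FPR95

The benchmark reports the area under the ROC curve (AUROC) and the false positive rate at 95% true positive rate (FPR95). We break ties in the score at random.

**Corollary 4.1** (Performance Limits of the Adjacent OOD Benchmark). *Let $K\to\infty$ with $n/K$ converging in $(0,1)$. Suppose that $\eta\to0$, $\gamma=O(1/K)$ and $\iota\le\lambda\log K$ for a fixed $\lambda\in[0,1]$. Then every score computed from $\mathbf z$ satisfies*
$$\mathbb E\,\mathrm{AUROC}\le1-\frac{(1-\lambda)^2}2+o(1),\qquad \mathbb E\,\mathrm{FPR95}\ge0.95-\lambda-o(1).$$
*The AUROC bound is attained for every $\lambda$.*

The proof is in Appendix B.5.

For example, features that retain a tenth of the label entropy have limiting AUROC at most $0.595$, although their label information may grow without bound.

### 4.2 Learners with Small Sensitivity and Drift

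The stability conditions of Corollary 4.1 hold for noisy encoders trained by smooth gradient methods for a bounded time.

**Proposition 4.2** (Gradient-Trained Encoders). *Let $\mathbf z=h_\theta(\mathbf x)+\mathcal N(0,\sigma^2I)$, where $h_\theta(\mathbf x)$ is $C_0$-Lipschitz in $\theta$ for every input. From an initialization determined by $\omega$, train by*
$$\theta_{j+1}=\theta_j-\frac{\alpha_j}n\sum_{i\in A}g_{j,i}(\theta_j),\qquad \alpha_j\ge0,\quad\sum_j\alpha_j\le\mathcal T .$$
*Suppose that each per-class gradient $g_{j,i}$ is determined by $\omega$, is $C$-Lipschitz, and has norm at most $C$. Then one may take $\eta=\gamma=C_0e^{C\mathcal T}/(\sigma n)$.*

The proof, in Appendix B.6, is the standard growth estimate of Hardt et al. (2016) applied to classes. It does not use convexity.

## 5 Related Work

**Theory of OOD Detection.** Fang et al. (2024) prove impossibility theorems for learning OOD detection over broad families of distributions. Our upper bounds hold for each distribution separately and concern the information available in a representation.

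**Self-Supervised Representations.** Federici et al. (2020) show that a compressed representation cannot serve every label. Wang et al. (2022) study the downstream information lost by minimal sufficient contrastive representations, and Robinson et al. (2021) study feature suppression. These works explain why $\iota$ can be small, while Theorem 3.4 gives the consequence for unseen classes.

**Stability and Information.** The replace-one argument comes from algorithmic stability (Bousquet and Elisseeff, 2002), and stability in total variation appears in Bassily et al. (2016). Our use of the Donsker–Varadhan inequality follows information-theoretic generalization bounds (Xu and Raginsky, 2017), with the moment estimate used in Bennett's inequality. Here the detector need not be stable, so the proof has to construct a stable substitute for it.

## 6 Discussion

### 6.1 Impact on Future Research

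By Theorem 3.4, a method that succeeds on many adjacent classes must do one of two things. It can retain label information of order $\log K$, or it can make its features respond to individual training classes much more strongly than the rate $1/K$. Estimating $\eta$ and $\gamma$ by retraining after a swap would show which mechanism a given method uses.

### 6.2 Scope for Real World Problems

This work is theoretical, and we have not measured these parameters for deep networks. The bounds are averages over the class split, with information and performance evaluated under equal class weights. They do not cover detectors that also inspect the raw input. The numerical constants are not optimized, and the remainder in Theorem 3.4(b) decays slowly. Corollary 4.1 should therefore be read as a scaling law, and not as a numerical prediction for a few hundred classes.

## 7 Conclusion

We determined the best Adjacent OOD detection advantage available for given label information, sensitivity and drift. The answer holds up to universal constants for every benchmark size, and it is asymptotically exact for many classes and small drift. For stable learners, performance stays at chance in the limit unless the features retain a positive fraction of the label entropy.

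# Appendix

## A Properties of Mutual Information and Divergences

We use the following standard facts. For $(P_1)$–$(P_5)$, see Polyanskiy and Wu (2025). Here $p$ and $q$ are probability densities with respect to a common measure.

$(P_1)$ Mutual information satisfies the chain rule and the data processing inequality.

$(P_2)$ For every law $\nu$, $I(\mathbf v;\mathbf z)\le\mathbb E\,\mathrm{KL}(P_{\mathbf z\mid\mathbf v}\,\|\,\nu)$, with equality when $\nu$ is the law of $\mathbf z$.

$(P_3)$ $\mathrm{TV}(p,q)=\frac12\int|p-q|=\int(p-q)_+=\sup_{0\le\phi\le1}\int(p-q)\phi$. It is jointly convex, and it is at most the probability of disagreement in any coupling.

$(P_4)$ $\int(\sqrt q-\sqrt p)^2\le\mathrm{KL}(q\|p)$ and $2\,\mathrm{TV}(p,q)^2\le\mathrm{KL}(q\|p)$.

$(P_5)$ (Donsker–Varadhan) For bounded $\psi$, $\int q\psi\le\mathrm{KL}(q\|p)+\log\int pe^\psi$.

$(P_6)$ For $X\ge0$, $\ X/(1+X)\le\log(1+X)\le\min\{X,\sqrt X\}$.

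## B Main Theorems and Proofs

### B.1 Label Information in Filtered Distributions

**Summary.** Resampling $\mathbf z$ from $\mathbf s$ preserves its relation to the surrogate target and removes all other information.

*Proof of Lemma 3.1.* We may assume $I_A(\mathbf x;\mathbf z)<\infty$.

$(C_1)$ *The gap is at least $I_A(\mathbf x;\mathbf z\mid\mathbf s)$.* The event $\ell\in A$ is determined by $\mathbf x$. Under the ID distribution, the law of $\mathbf y$ given $(\mathbf x,\mathbf z)$ is therefore still $\mathbf s$, so $\mathbf y$ and $\mathbf z$ are independent given $\mathbf s$. Draw $\mathbf z'$ with fresh randomness from the ID conditional law of $\mathbf z$ given $\mathbf s$. Then $(\mathbf s,\mathbf y,\mathbf z')$ and $(\mathbf s,\mathbf y,\mathbf z)$ have the same ID law, and $I_A(\mathbf x;\mathbf z')=I_A(\mathbf s;\mathbf z)$. Hence
$$G_A\ge I_A(\mathbf x;\mathbf z)-I_A(\mathbf s;\mathbf z)=I_A(\mathbf x;\mathbf z\mid\mathbf s).$$

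$(C_2)$ *Information about $\mathbf v$.* By $(P_1)$ and $(C_1)$,
$$I_A(\mathbf v;\mathbf z)\le I_A(\mathbf v;\mathbf s)+I_A(\mathbf v;\mathbf z\mid\mathbf s)\le I_A(\mathbf v;\mathbf s)+G_A .$$

$(C_3)$ *Effect of filtering.* Since $\mathbf v$ determines $\ell$, filtering does not change the law of $\mathbf s$ given $\mathbf v$. By $(P_2)$,
$$I_A(\mathbf v;\mathbf s)\le\mathbb E\big[\mathrm{KL}(P_{\mathbf s\mid\mathbf v}\|P_{\mathbf s})\,\big|\,\ell\in A\big]\le\frac{I(\mathbf v;\mathbf s)}{\Pr(\ell\in A)} .$$
This proves the first claim. For $\mathbf v=\ell$ and equally likely classes, the middle expression is $\frac1n\sum_{i\in A}\mathrm{KL}(P_{\mathbf s\mid\ell=i}\|P_{\mathbf s})$. Its mean over $A$ is $I(\ell;\mathbf s)$, which proves the second claim. ∎

### B.2 The Swap Inequality

**Lemma B.1.**

Hypothesis:

$(H_1)$ The learner has sensitivity $\eta$ and drift $\gamma$.

$(H_2)$ $\mathbb E\,I_A(\ell;\mathbf z)\le\iota<\infty$.

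Thesis: for every $\tau>0$ there is a number $\kappa\ge0$ such that

$(T_1)$ $\displaystyle \mathrm{Adv}\le\eta+\gamma+\frac\tau4+\frac n{n-1}\cdot\frac\iota u+\kappa(e^u-1)$ for every $u>0$;

$(T_2)$ $\displaystyle \kappa\le\frac{4(\gamma+1/N)}\tau$;

$(T_3)$ $\displaystyle \kappa\le\frac{12\gamma}\tau+\frac{8(\eta+\iota)}{N\tau}+\frac{64\,\iota}{(N\tau)^2}$.

**Summary.** We smooth the optimal test at scale $\tau$ and express its advantage through its change under a swap. The number $\kappa$ is the mean square of that change. Throughout, $(H_2)$ is applied to a class only under an encoder for which that class is ID.

*Proof.* For each seed there are finitely many laws $Q_i^A$, and we take densities with respect to their sum. Write $q_i,p,r$ for the densities of $Q_i^A,P^A,R^A$, and use primes for the corresponding objects under $A'$. Expectations are over the seed and the random swap. We use the symmetry
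$$(\omega,A,a,b,c,d)\overset{\text{law}}=(\omega,A',b,a,c,d).\tag{1}$$
Given $(A,\omega)$, each of $a$ and $c$ is uniform on $A$. So $(P_2)$, $(H_2)$ and (1) show that each of
$$\mathbb E\,\mathrm{KL}(q_a\|p),\quad\mathbb E\,\mathrm{KL}(q_c\|p),\quad\mathbb E\,\mathrm{KL}(q'_b\|p'),\quad\mathbb E\,\mathrm{KL}(q'_c\|p')\tag{2}$$
is at most $\iota$.

$(C_1)$ *A smoothed test is nearly optimal.* Let $\rho=\min\{1,r/p\}$, with $\rho=1$ where $p=0$. Put
$$\phi=\min\{1,(1-\rho)/\tau\},\qquad V=\mathbb E\int(p-r)\phi .$$
We have $(p-r)_+=p(1-\rho)$, and $\phi=0$ where $r\ge p$. Also $(1-\rho)(1-\phi)\le\tau/4$, because the left side is either $0$ or $\tau\phi(1-\phi)$. Therefore
$$\mathrm{Adv}\le V+\tau/4 .$$
Define $\Delta=\phi-\phi'\in[-1,1]$ and $\kappa=\mathbb E\int p\Delta^2$.

$(C_2)$ *The advantage is controlled by the change in the test.* Averaging over $a$ and $b$ gives $V=\mathbb E\int(q_a-q_b)\phi$. By (1), $\mathbb E\int q_b\phi=\mathbb E\int q'_a\phi'$. Thus
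$$V=\mathbb E\int(q_a-q'_a)\phi'+\mathbb E\int(q_a-p)\Delta+\mathbb E\int p\Delta .\tag{3}$$
Again by (1), $\mathbb E\int p\Delta=\mathbb E\int(p'-p)\phi'$ and $V=\mathbb E\int(q'_b-q'_a)\phi'$. Since
$$p'-p=\frac1n\sum_{i\in A\cap A'}(q'_i-q_i)+\frac{q'_b-q'_a}n-\frac{q_a-q'_a}n,$$
we obtain
$$\mathbb E\int p\Delta=\frac{n-1}n\,\mathbb E\int(q'_c-q_c)\phi'+\frac Vn-\frac1n\,\mathbb E\int(q_a-q'_a)\phi' .$$
Substituting in (3) and solving for $V$ gives the identity
$$V=\mathbb E\int(q_a-q'_a)\phi'+\mathbb E\int(q'_c-q_c)\phi'+\frac n{n-1}\,\mathbb E\int(q_a-p)\Delta .$$
By $(P_3)$ and $(H_1)$, the first two terms are at most $\eta$ and $\gamma$.

$(C_3)$ *Proof of $(T_1)$.* For $|t|\le1$, comparison of power series gives
$$e^{ut}-1-ut\le t^2(e^u-1-u)\le\tfrac12t^2u(e^u-1).$$
Apply $(P_5)$ with $\psi=u\Delta$, and use $\log x\le x-1$. This yields
$$u\int(q_a-p)\Delta\le\mathrm{KL}(q_a\|p)+\tfrac12u(e^u-1)\int p\Delta^2 .$$
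By (2), $\mathbb E\int(q_a-p)\Delta\le\iota/u+\kappa(e^u-1)/2$. Together with $(C_1)$, $(C_2)$ and $n/(n-1)\le2$, this proves $(T_1)$.

$(C_4)$ *A pointwise bound on the change.* Let $D=|p-p'|+|r-r'|$ and $p_*=\max\{p,p'\}$. We always have $p\rho\le r$, with equality if $\rho<1$, and the same holds with primes. If $\rho'<\rho$, then
$$p(\rho-\rho')\le r-r'+(p'-p)\rho'\le D .$$
If $\rho<\rho'$, then
$$p(\rho'-\rho)\le(p-p')\rho'+r'-r\le D .$$
Exchanging primed and unprimed quantities gives $p'|\rho-\rho'|\le D$ as well. Hence
$$p_*|\Delta|\le D/\tau .\tag{4}$$

$(C_5)$ *Proof of $(T_2)$.* Let
$$D_0=\frac1n\sum_{i\in A\cap A'}|q_i-q'_i|+\frac1m\sum_{i\notin A\cup A'}|q_i-q'_i| .$$
Then $\mathbb E\int D_0\le4\gamma$ by $(H_1)$, and
$$D\le D_0+\frac{|q_a-q'_b|}n+\frac{|q_b-q'_a|}m .\tag{5}$$
So $\mathbb E\int D\le4\gamma+2/N$. Now $(T_2)$ follows from (4) and $\Delta^2\le|\Delta|$.

$(C_6)$ *Proof of $(T_3)$.* The triangle inequality gives
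$$|q_b-q'_a|\le|q_b-q'_b|+|q_a-q'_b|+|q_a-q'_a|,$$
$$|q_a-q'_b|\le|q_a-p|+|q_c-p|+|q_c-q'_c|+|q'_c-p'|+|q'_b-p'| .$$
Let $\xi_1,\dots,\xi_4$ be the absolute differences of square roots for the four pairs in (2), so that for example $\xi_1=|\sqrt{q_a}-\sqrt p|$. By $(P_4)$, $\mathbb E\int\xi_j^2\le\iota$. The two densities in the $j$th pair differ by at most $\xi_j^2+2\sqrt{p_*}\,\xi_j$. Inserting these bounds in (5) gives $D\le D_1+\sqrt{p_*}\,D_2$, where
$$D_1=D_0+\frac{|q_a-q'_a|+|q_b-q'_b|}m+\frac{|q_c-q'_c|+\sum_j\xi_j^2}N,\qquad D_2=\frac2N\sum_j\xi_j .$$
By $(H_1)$, (1), $1\le N\le m$ and Cauchy–Schwarz,
$$\mathbb E\int D_1\le6\gamma+\frac{4(\eta+\iota)}N,\qquad\mathbb E\int D_2^2\le\frac{64\,\iota}{N^2}.$$
Finally, (4) and $|\Delta|\le1$ imply
$$p_*\Delta^2\le\frac{D_1}\tau+\sqrt{p_*}\,|\Delta|\,\frac{D_2}\tau\le\frac{D_1}\tau+\frac{p_*\Delta^2}2+\frac{D_2^2}{2\tau^2}.$$
Thus $p\Delta^2\le2D_1/\tau+D_2^2/\tau^2$. Integrating and taking expectations proves $(T_3)$. ∎

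### B.3 Sharp Label Blindness

**Summary.** The two parts of Theorem 3.4 come from two choices of $(\tau,u)$ in Lemma B.1.

*Proof of Theorem 3.4.* By Lemma 3.1, the choice $\iota=\delta+\varepsilon$ satisfies $(H_2)$.

$(C_1)$ *The number $2\eta$ is a valid drift.* Let $A''=A\setminus\{c\}\cup\{b\}$. This set arises from $A$ by swapping $c$ for $b$, and from $A'$ by swapping $c$ for $a$. By invariance under permutations of $[K]$, both $(A,c,b)$ and $(A',c,a)$ are distributed as $(A,a,b)$. The triangle inequality through $Q_c^{A''}$ gives $\mathbb E\,\mathrm{TV}(Q_c^A,Q_c^{A'})\le2\eta$. For $d$, use instead the set $A\setminus\{a\}\cup\{d\}$, from which both $A$ and $A'$ arise by swapping out $d$.

$(C_2)$ *Part (a).* Since $F$ is nondecreasing in $\gamma$, step $(C_1)$ lets us assume $\gamma\le2\eta$. Since $F\to0$ as $\iota\downarrow0$, we may also assume $\iota>0$. Put
$$X=\min\{(\iota^2/\gamma)^{1/3},(N\iota)^{1/2}\},\qquad L=\log(1+X).\tag{6}$$
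Then $\iota=FL$, $\ \gamma\le F^2L^2/X^3$ and $1/N\le FL/X^2$. Choose $\tau=8F$ and $u=L$, so that $e^u-1=X$. By $(T_3)$ and $(P_6)$,
$$\kappa X\le\frac32F\frac{L^2}{X^2}+\eta\frac LX+F\frac{L^2}X+F\frac{L^3}{X^3}\le\eta+\frac72F .$$
Now $(T_1)$ gives
$$\mathrm{Adv}\le\eta+\gamma+2F+2F+\eta+\tfrac72F\le4\eta+8F .$$

$(C_3)$ *Part (b).* We may assume $\iota\le\Lambda$, since $\mathrm{Adv}\le1$. Choose $\tau=4/\Lambda$ and $u=\Lambda-2\log\Lambda$. Because $\log\Lambda\le\Lambda/e$, we have $u\ge\Lambda/4$. By $(T_2)$, $\kappa\le\Lambda e^{-\Lambda}$, so $\kappa e^u\le1/\Lambda$. Moreover,
$$\frac\iota u=\frac\iota\Lambda+\frac\iota\Lambda\cdot\frac{2\log\Lambda}u\le\frac\iota\Lambda+\frac{8\log\Lambda}\Lambda,$$
and, for $\Lambda\ge3$,
$$\gamma+\frac{\iota}{(n-1)u}\le\gamma+\frac8n\le8e^{-\Lambda}\le\frac2\Lambda .$$
Thus $(T_1)$ gives $\mathrm{Adv}\le\eta+\iota/\Lambda+(4+8\log\Lambda)/\Lambda$. Since $\log\Lambda\ge1$, part (b) follows. ∎

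### B.4 Optimality

**Summary.** We hide the class in a random list of classes. In the *plain* encoder the list is short enough to reveal ID membership. In the *masked* encoder, membership is carried by a parity over the list, which a single swap changes only when it touches the list.

*Proof of Theorem 3.5.* The upper bounds follow from Theorem 3.4 and $\mathrm{Adv}\le1$. We prove the lower bounds.

$(C_1)$ *Messages.* Fix $g_0,g_1\ge0$ with $g_0+g_1\le1$, and fix $t\in[0,1]$ and $\alpha\in(0,1]$. Let $\mu$ be the law of a pair $(T,\chi)$, where $T\subseteq[K]$ contains each class independently with probability $\alpha$ and $\chi$ is an independent uniform sign. Let $\mu_i$ be $\mu$ conditioned on $E_i=\{i\in T,\ \chi=1\}$, an event of probability $\alpha/2$.

For class $i$, the message $\mathbf w$ is

- a symbol $\star$ with probability $g_0$;
- a draw from $\nu_i=(1-t)\mu+t\mu_i$ with probability $g_1$;
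- a blank symbol otherwise.

The density of $\nu_i$ with respect to $\mu$ is $f_i=1-t+(2t/\alpha)\mathbf 1_{E_i}$. Therefore
$$\mathrm{KL}(\nu_i\|\mu)=(1-t)\int\log f_i\,d\mu+t\int\log f_i\,d\mu_i\le t\log(1+2t/\alpha).$$
Here the first term is nonpositive by Jensen's inequality, and it is absent if $t=1$. Apply $(P_2)$ with the reference law obtained by replacing $\nu_i$ with $\mu$. Under every distribution on the classes,
$$I(\ell;\mathbf w)\le J:=g_1t\log(1+2t/\alpha).\tag{7}$$

$(C_2)$ *Encoding maps.* Let $B_j=1$ for $j\in A$ and $B_j=-1$ otherwise. The map $h_{A,i}$ fixes the blank and sends $\star$ to $(\star,B_i)$. In the plain version it fixes every pair $(T,\chi)$. In the masked version,
$$h_{A,i}(T,\chi)=\Big(T,\ \chi\prod_{j\in T\setminus\{i\}}B_j\Big).$$
Both versions preserve $\mu$. For $i\in A$ we have $B_i=1$, so $h_{A,i}$ is the same injective map for all ID classes $i$.

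$(C_3)$ *If $J\le\iota$, the parameters $\delta$ and $\varepsilon$ can be realized.* Toss an independent coin with heads probability $\pi=\delta/\iota$, taking $\pi=1$ if $\iota=0$. On heads, let $\mathbf y$ be a message for class $\ell$. On tails, let $\mathbf y=\bot$. The input is $\mathbf x=(\ell,\mathbf y)$, so the surrogate task is deterministic.

The encoder takes $\mathbf w=\mathbf y$ on heads, and on tails it draws a message $\mathbf w$ for class $\ell$ itself. It outputs $\mathbf z=(\text{coin},h_{A,\ell}(\mathbf w))$.

By (7), $I(\ell;\mathbf s)=I(\ell;\mathbf y)\le\pi J\le\delta$. On ID data, $\mathbf z$ is equivalent to $(\text{coin},\mathbf w)$ by $(C_2)$. It therefore determines $\mathbf y$ and is sufficient, and
$$I_A(\mathbf x;\mathbf z)=H_A(\mathbf y)+(1-\pi)I_A(\ell;\mathbf w).$$
Every sufficient $\mathbf z'$ has $I_A(\mathbf x;\mathbf z')\ge H_A(\mathbf y)$. Hence $G_A\le(1-\pi)J\le\varepsilon$. If $\varepsilon=0$, then $\pi=1$ and the encoder is deterministic and minimal.

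$(C_4)$ *Sensitivity, drift and advantage.* Put $k=\min\{n,m\}$, so that $k\le2N$. We claim the following bounds.

| Encoder | Sensitivity | Drift | Advantage at least |
|---|---|---|---|
| plain | $g_0$ | $0$ | $g_0+g_1t(1-\alpha k)$ |
| masked | $g_0+2g_1t\alpha$ | $2g_1t\alpha$ | $g_0+g_1t$ |

A swap changes the image of $\star$ only for the swapped classes. It does not change the law of the blank or of the $\mu$ component. In the masked version, it changes the image of a draw from $\mu_i$ only if $T\setminus\{i\}$ meets $\{a,b\}$, which has probability at most $2\alpha$. By $(P_3)$, this proves the sensitivity and drift bounds.

For the advantage, the detector accepts $(\star,1)$ and rejects $(\star,-1)$. The blank and $\mu$ components are the same for all classes, so they contribute zero. It remains to give a rule on pairs and evaluate it on the $\mu_i$ component.

- In the masked version, accept an output $(T,\tilde\chi)$ if $\tilde\chi\prod_{j\in T}B_j=1$. Under $\mu_i$ this product equals $B_i$, so the rule is always correct.
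- In the plain version with $n\le m$, accept if $T$ meets $A$. Under $\mu_i$ the rule is always correct for ID classes, and it errs with probability at most $\alpha n$ for OOD classes.
- In the plain version with $m<n$, accept if $T\subseteq A$. Under $\mu_i$ the rule is always correct for OOD classes, and it errs with probability at most $\alpha m$ for ID classes.

This proves the last column.

$(C_5)$ *Part (a).* The choice $g_0=\eta$, $g_1=0$ has $J=0$ and shows that $\mathrm{Adv}^*\ge\eta$. This suffices if $\iota=0$. Otherwise take $X$ and $L$ from (6), and set
$$g_0=0,\qquad g_1=1,\qquad t=\min\{1,F/4\}.$$

If $X=(N\iota)^{1/2}$, use the plain encoder with $\alpha=1/(2k)$. By $(P_6)$,
$$2t/\alpha\le2NF=2X^2/L\le2X(1+X).$$
So $1+2t/\alpha\le(1+X)^3$ and $J\le3FL/4\le\iota$. The advantage is at least $t/2$.

Otherwise $\gamma>0$ and $X=(\iota^2/\gamma)^{1/3}$. If $t\le\gamma$, we already have $\mathrm{Adv}^*\ge\eta\ge t$. If $t>\gamma$, use the masked encoder with $\alpha=\gamma/(2t)$. Its sensitivity and drift are at most $\gamma\le\eta$, and
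$$2t/\alpha=4t^2/\gamma\le F^2/\gamma=X^3/L^2\le X(1+X)^2 .$$
Again $1+2t/\alpha\le(1+X)^3$ and $J\le\iota$. The advantage is at least $t$.

In all cases,
$$\mathrm{Adv}^*\ge\max\big\{\eta,\tfrac18\min\{1,F\}\big\}\ge\tfrac19\min\{1,\eta+F\}.$$

$(C_6)$ *Part (b).* Set
$$t=1,\qquad g_0=\eta-\gamma,\qquad g_1=\min\Big\{1-g_0,\ \frac\iota{\Lambda+3\log\Lambda}\Big\}.$$
If $\gamma\ge1/N$, use the masked encoder with $\alpha=\gamma/2$; in this case $1/\gamma\le2e^\Lambda$. If $\gamma<1/N$, use the plain encoder with $\alpha=1/(k\Lambda)$; in this case $N\le2e^\Lambda$. In both cases
$$1+2/\alpha\le9\Lambda e^\Lambda\le\Lambda^3e^\Lambda,$$
so $J\le\iota$. By $(C_4)$, the sensitivity is at most $\eta$, the drift is at most $\gamma$, and
$$\mathrm{Adv}\ge g_0+g_1-\frac1\Lambda\ge\min\Big\{1,\eta+\frac\iota\Lambda\Big\}-\frac{3\log\Lambda}\Lambda-\gamma-\frac1\Lambda .$$
Since $\gamma\le e^{-\Lambda}\le1/\Lambda$, the total loss is at most $5(\log\Lambda)/\Lambda$. ∎

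### B.5 Performance Limits of the Adjacent OOD Benchmark

*Proof of Corollary 4.1.*

$(C_1)$ *Upper bounds.* The assumptions give $\Lambda=\log K+O(1)$, so $\mathrm{Adv}\le\lambda+o(1)$ by Theorem 3.4(b). Fix $(A,\omega)$ and let $v=\mathrm{TV}(P^A,R^A)$. By $(P_3)$, every point of the ROC curve satisfies $\mathrm{TPR}\le\min\{1,\mathrm{FPR}+v\}$. Hence $\mathrm{FPR95}\ge0.95-v$. Integrating over FPR gives the known bound $\mathrm{AUROC}\le1-(1-v)^2/2$ (e.g., Sadasivan et al., 2023). This function is concave and increasing on $[0,1]$, so taking expectations proves both inequalities.

$(C_2)$ *Attainment.* Use the plain encoder from step $(C_6)$ of Appendix B.4, with $\eta=\gamma=0$ and $\iota=\lambda\log K$. Then $g_0=0$ and $g_1\to\lambda$. Give score $1$ to accepted pairs, $-1$ to rejected pairs and $0$ to the blank. If every pair were classified correctly, the AUROC would be $1-(1-g_1)^2/2$. On each class a pair is misclassified with probability at most $1/\Lambda$, which changes the AUROC by at most $2/\Lambda$. ∎

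### B.6 Gradient-Trained Encoders

*Proof of Proposition 4.2.* Fix the seed and a swap. Let $d_j$ be the distance between the two parameter vectors after $j$ steps. Then $d_0=0$ and
$$d_{j+1}\le(1+C\alpha_j)d_j+2C\alpha_j/n .$$
Equivalently, $d_{j+1}+2/n\le(1+C\alpha_j)(d_j+2/n)$, so the final distance is at most $2e^{C\mathcal T}/n$.

For each input, the two encoders output Gaussians with covariance $\sigma^2I$ whose means differ by at most $2C_0e^{C\mathcal T}/n$. Two such Gaussians with means at distance $b_0$ have relative entropy $b_0^2/(2\sigma^2)$. By $(P_4)$, their total variation distance is therefore at most $C_0e^{C\mathcal T}/(\sigma n)$. By convexity, the same bound holds for $\mathrm{TV}(Q_i^A,Q_i^{A'})$ for every class $i$. ∎
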